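# A short proof of the bias and variance bounds for kernel density estimation under Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mynbaev and Martins-Filho (2010) constructed a kernel density estimator with bias $O(h^{2k})$ when the density is bounded, continuous and Lipschitz of order $2k$, and the seed kernel has a finite absolute moment of order $2k$. Under an additional Lipschitz condition of order 2 and boundedness conditions on the seed, they also obtained a variance formula with remainder bounds. We deduce both statements from one inequality, whose proof needs no kernel tail estimate and no splitting of integrals. The constants are explicit and the bounds hold for every bandwidth. Continuity of the density and a condition on a level set of the seed are not required.

**Keywords:** bias reduction; finite differences; kernel density estimation; Lipschitz conditions

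**AMS Classification codes:** 62G07, 62G20

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real random variables with common density $f$. By a kernel we mean a Lebesgue integrable function $K$ with $\int K(t)\,\mathrm dt=1$, where integrals without limits are over $\mathbb R$. For a bandwidth $h>0$, the estimator of Rosenblatt (1956) and Parzen (1962) is $(nh)^{-1}\sum_{j=1}^nK((X_j-x)/h)$. Its bias is usually controlled through derivatives of $f$. Mynbaev and Martins-Filho (2010), henceforth MM, used finite differences instead and replaced $K$ by a linear combination $M_k$ of its dilations. Their main result (MM, Theorem 6) describes the bias and variance of the resulting estimator in finite samples. The construction was later applied to prediction under measurement errors (Mynbaev and Martins-Filho 2015) and to density derivatives (Mynbaev, Martins-Filho, and Aipenova 2016).

The starting point of MM is an identity that writes the bias as an integral of a finite difference (MM, Theorem 3). Such identities are classical in approximation theory. The centred version, for even compactly supported weights, appears in Foucart, Kryakin, and Shadrin (2009, Section 3). Kernels based on one-sided differences are used by Kerkyacharian, Lepski, and Picard (2001) and Goldenshluger and Lepski (2014).

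The Lipschitz condition of MM holds only within a radius that depends on $x$. They therefore split their integrals at that radius and estimate the tail of the kernel, as do Mynbaev and Martins-Filho (2016, Theorem 3) in a related problem. Kabgani and Lotfian (2026, Theorem 3.1) obtain a second-order bias bound without splitting, but assume that $f'$ is Lipschitz on the whole line.

In this paper we give a simpler proof of the whole of Theorem 6 of MM. It rests on two observations: (a) for a bounded density, the radius can be absorbed into the Lipschitz constant before any kernel or bandwidth is introduced; (b) if the bias inequality is stated for a general weight, then the variance remainder bound is its case of order 2 with weight $M_k^2$. Observation (a) is a familiar elementary device. Observation (b) builds on the use of the symmetry of $M_k^2$ in MM. Our contribution is to combine them so that the theorem becomes two instances of one inequality. No result of MM is assumed, and their identity is reproved below.

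Section 2 establishes the inequality. Section 3 deduces the main theorem, compares the two proofs, and briefly treats the results that follow it in MM. Section 4 gives an example on the sharpness of the bias bound, and Section 5 is a summary.

## 2. Lipschitz conditions, kernels and the estimator

Throughout, $f$ is a fixed Borel version of the density and $\|f\|_\infty=\sup_y f(y)$. The letters $k$ and $r$ denote positive integers, and $\beta_m(W)=\int|t|^m|W(t)|\,\mathrm dt$.

### 2.1. *Lipschitz conditions*

The centred difference of order $2r$ with step $u$ is

$$
\Delta_u^{2r}f(x)=\sum_{s=-r}^{r}c_{r,s}f(x+su),\qquad c_{r,s}=(-1)^{r+s}\binom{2r}{r+s}.
$$

Its coefficients satisfy $c_{r,-s}=c_{r,s}$, $\sum_s c_{r,s}=0$ and $\sum_s|c_{r,s}|=4^r$. Following MM, we call $f$ *Lipschitz of order $2r$ at $x$* if there are positive numbers $H_{2r}(x)$ and $\varepsilon_{2r}(x)$ such that

$$
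|\Delta_u^{2r}f(x)|\le H_{2r}(x)\,u^{2r}\quad\text{whenever } |u|\le\varepsilon_{2r}(x). \tag{1}
$$

The first theorem removes the restriction on $u$.

**Theorem 1.** *If $f$ is bounded and Lipschitz of order $2r$ at $x$, then for all $u\in\mathbb R$*

$$
|\Delta_u^{2r}f(x)|\le A_{2r}(x)\,u^{2r},\quad\text{where } A_{2r}(x)=H_{2r}(x)+4^r\|f\|_\infty\,\varepsilon_{2r}^{-2r}(x). \tag{2}
$$

*Proof.* For $|u|\le\varepsilon_{2r}(x)$ use (1). For all other $u$ we have $|\Delta_u^{2r}f(x)|\le4^r\|f\|_\infty\le4^r\|f\|_\infty(u/\varepsilon_{2r}(x))^{2r}$. ∎

### 2.2. *Kernels and the estimator*

For an integrable function $W$, not necessarily a kernel, put

$$
T_rW(t)=-\frac1{c_{r,0}}\sum_{1\le|s|\le r}\frac{c_{r,s}}{|s|}\,W\!\left(\frac ts\right).
$$

The function $T_rW$ is even. Also $T_1W(t)=(W(t)+W(-t))/2$, so $T_1$ leaves even functions unchanged.

Given a kernel $K$, called the seed, the kernel and the estimator of MM are

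$$
M_k=T_kK,\qquad \hat f_k(x)=\frac1{nh}\sum_{j=1}^nM_k\!\left(\frac{X_j-x}{h}\right).
$$

Here $\int M_k(t)\,\mathrm dt=1$ because $\sum_sc_{k,s}=0$. We write $B(\hat f_k(x))=E(\hat f_k(x))-f(x)$ for the bias and $V(\hat f_k(x))$ for the variance. The next inequality controls both.

**Theorem 2.** *Let $f$ be bounded and Lipschitz of order $2r$ at $x$, and let $W$ be integrable with $\beta_{2r}(W)<\infty$. Then for every $h>0$*

$$
\left|\int T_rW(t)f(x+ht)\,\mathrm dt-f(x)\int W(t)\,\mathrm dt\right|\le\frac{\beta_{2r}(W)}{|c_{r,0}|}\,A_{2r}(x)\,h^{2r}. \tag{3}
$$

*Proof.* Substitute $t=sv$ in the term of $T_rW$ with index $s$. The subtracted integral supplies the missing term $s=0$, so

$$
\int T_rW(t)f(x+ht)\,\mathrm dt-f(x)\int W(t)\,\mathrm dt=-\frac1{c_{r,0}}\int W(v)\,\Delta_{hv}^{2r}f(x)\,\mathrm dv. \tag{4}
$$

All integrals converge absolutely because $f$ is bounded. Now apply (2) with $u=hv$. ∎

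## 3. Asymptotic properties

We begin with the main theorem.

**Theorem 3.** *Let $f$ be bounded and Lipschitz of order $2k$ at $x$, and let $K$ be a kernel with $\beta_{2k}(K)<\infty$.*

(a) *For all $n$ and all $h>0$,*

$$
|B(\hat f_k(x))|\le\frac{\beta_{2k}(K)}{|c_{k,0}|}\,A_{2k}(x)\,h^{2k}. \tag{5}
$$

(b) *Suppose also that $K$ is bounded and that $f$ is Lipschitz of order 2 at $x$. Then $\int(1+t^2)M_k^2(t)\,\mathrm dt<\infty$ and, for all $n$ and all $h>0$,*

$$
V(\hat f_k(x))=\frac1{nh}\left\{f(x)\int M_k^2(t)\,\mathrm dt+R(x,h)-h\big[f(x)+B(\hat f_k(x))\big]^2\right\}, \tag{6}
$$

*where*

$$
|R(x,h)|\le\tfrac12\,\beta_2(M_k^2)\,A_2(x)\,h^2. \tag{7}
$$

*Proof.* (a) Since $E(\hat f_k(x))=\int M_k(t)f(x+ht)\,\mathrm dt$, this is (3) with $r=k$ and $W=K$.

(b) The seed is bounded, and it is integrable against $1+t^2$ because $t^2\le1+t^{2k}$. As a finite linear combination of dilations of $K$, the function $M_k$ has the same two properties. Hence $M_k^2\le(\sup|M_k|)\,|M_k|$ is integrable against $1+t^2$. By independence,

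$$
nh\,V(\hat f_k(x))=\int M_k^2(t)f(x+ht)\,\mathrm dt-h\big[E(\hat f_k(x))\big]^2.
$$

This is (6) with $R(x,h)=\int M_k^2(t)f(x+ht)\,\mathrm dt-f(x)\int M_k^2(t)\,\mathrm dt$. Since $M_k^2$ is even, $T_1(M_k^2)=M_k^2$. Thus (7) is (3) with $r=1$ and $W=M_k^2$. ∎

Theorem 3 contains Theorem 6 of MM. Their residuals $R_{2k}$ and $R_2$ are our $B$ and $R$. By the definition of $A_{2r}$, inequalities (5) and (7) give

$$
|B(\hat f_k(x))|\le c\,h^{2k}\big(H_{2k}(x)+\varepsilon_{2k}^{-2k}(x)\big),\qquad |R(x,h)|\le c_1h^2\big(H_2(x)+\varepsilon_2^{-2}(x)\big),
$$

with

$$
c=\max\{1,4^k\|f\|_\infty\}\frac{\beta_{2k}(K)}{|c_{k,0}|},\qquad c_1=\max\{1,4\|f\|_\infty\}\frac{\beta_2(M_k^2)}2.
$$

These constants do not depend on $x$, $h$ or $n$. Together with (6), this gives Equations (24), (26) and (27) of MM.

Their statement also assumes that $f$ is continuous, that $h$ does not exceed the Lipschitz radii and, for the variance, that $\{t:|K(t)|>1\}$ is bounded. None of these assumptions is needed here. Only the last plays a part in the original proof.

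The original proof is itself elementary, so the gain lies in the steps removed. The two arguments share the identity (4), and their other steps compare as follows.

| Step in MM | Present proof |
|---|---|
| Tail estimate for $K$, their Equation (28) | Not needed |
| Splitting the bias integral at the Lipschitz radius | Replaced by the pointwise bound (2) |
| Separate folding of the second-moment integral onto a half-line | The case $r=1$ of (4) |
| Repeating the tail estimate and the splitting for $M_k^2$ | The case $r=1$ of (3) |
| Splitting $\int t^2K^2(t)\,\mathrm dt$ along a level set of $K$ | Replaced by $M_k^2\le(\sup\lvert M_k\rvert)\lvert M_k\rvert$ |

The rest of this section is not part of the proof of Theorem 3. It concerns the three results that follow the main theorem in MM.

The first is the mean squared error. Under the conditions of Theorem 3(b), dropping the last term of (6) gives

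$$
E\big(\hat f_k(x)-f(x)\big)^2\le\frac{f(x)\beta_0(M_k^2)+\frac12\beta_2(M_k^2)A_2(x)h^2}{nh}+\frac{\beta_{2k}^2(K)}{c_{k,0}^2}A_{2k}^2(x)\,h^{4k}.
$$

The right-hand side tends to zero as $h\to0$ and $nh\to\infty$. If the Lipschitz conditions hold at every $x$ with $A_2$ and $A_{2k}$ bounded, the convergence is uniform. If they hold at every $x$ with $A_2\in L_1(\mathbb R)$ and $A_{2k}\in L_2(\mathbb R)$, the integrated mean squared error is $O((nh)^{-1}+h^{4k})$ for $h\le1$. The bandwidth minimising this bound has order $n^{-1/(4k+1)}$. These are the conclusions of Theorem 8 of MM.

The second concerns the Cauchy seed, for which $\beta_{2k}(K)=\infty$. Theorem 7 of MM gives a bias of order $O(h^\alpha)$ with $\alpha<1$ arbitrarily close to 1, using Hölder's inequality. A pointwise bound reaches $\alpha=1$.

**Theorem 4.** *Let $K(t)=(\pi(1+t^2))^{-1}$, and let $f$ be bounded and Lipschitz of order $2k$ at a fixed point $x$. Then $B(\hat f_k(x))=O(h)$.*

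*Proof.* By (4) with $u=hv$, and then (2),

$$
|B(\hat f_k(x))|\le\frac{h}{\pi|c_{k,0}|}\int\frac{|\Delta_u^{2k}f(x)|}{h^2+u^2}\,\mathrm du\le\frac{h}{\pi|c_{k,0}|}\int\frac{\min\{A_{2k}(x)u^{2k},\,4^k\|f\|_\infty\}}{u^2}\,\mathrm du.
$$

The last integral is finite and does not depend on $h$. ∎

The third is asymptotic normality (MM, Theorem 9). The standard direct verification of Lindeberg's condition shows that their assumption $K\in L_{2+\delta}$ can be weakened to $K\in L_2$, and that their Lipschitz condition of order 2 can be omitted. We state explicitly the conditions for the bias bound, which their proof also invokes.

**Theorem 5.** *Let $f$ be bounded and continuous at $x$, with $f(x)>0$. Let $K$ be a square integrable kernel, and let $h=h_n\to0$ with $nh\to\infty$. Then*

$$
(nh)^{1/2}\big(\hat f_k(x)-E(\hat f_k(x))\big)\xrightarrow{\mathrm d}N(0,\sigma^2),\qquad\sigma^2=f(x)\int M_k^2(t)\,\mathrm dt.
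$$

*If in addition the conditions of Theorem 3(a) hold and $nh^{4k+1}\to0$, then $E(\hat f_k(x))$ may be replaced by $f(x)$.*

*Proof.* Put $Y_n=h^{-1/2}M_k((X_1-x)/h)$ and $Z_n=Y_n-EY_n$. The statistic is $n^{-1/2}$ times a sum of $n$ independent copies of $Z_n$. By the Lindeberg–Feller theorem (Durrett 2019, Section 3.4), it converges to $N(0,\sigma^2)$ if $EZ_n^2\to\sigma^2$ and $E(Z_n^2;|Z_n|>\eta\sqrt n)\to0$ for every $\eta>0$.

We have $|EY_n|\le h^{1/2}\|f\|_\infty\beta_0(M_k)\to0$, and dominated convergence gives $EY_n^2=\int M_k^2(t)f(x+ht)\,\mathrm dt\to\sigma^2$. This proves the first condition.

For large $n$ we have $|EY_n|\le\eta\sqrt n/2$. Then $|Z_n|>\eta\sqrt n$ implies $|Y_n|>\eta\sqrt n/2$ and $|Z_n|\le2|Y_n|$. Therefore

$$
E(Z_n^2;|Z_n|>\eta\sqrt n)\le4\|f\|_\infty\int_{\{|M_k|>\eta\sqrt{nh}/2\}}M_k^2(t)\,\mathrm dt\to0.
$$

The last assertion follows from (5), which gives $(nh)^{1/2}B(\hat f_k(x))=O((nh^{4k+1})^{1/2})$. ∎

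## 4. Example

Narrow uniform seeds show that a pointwise bound of the form (2) is exactly what a bias bound of the form (5) requires. Let $f$ be bounded and continuous, and let $K_\delta$ be the uniform density on $[1,1+\delta]$. Fix $x$ and $h$, and let $\delta\downarrow0$. Then $\beta_{2k}(K_\delta)\to1$, and by (4) the bias with seed $K_\delta$ tends to $-\Delta_h^{2k}f(x)/c_{k,0}$.

Suppose that (5), with a number $A$ in place of $A_{2k}(x)$, holds for all $h>0$ and all seeds with $\beta_{2k}(K)<\infty$. The limit above and the evenness of $u\mapsto\Delta_u^{2k}f(x)$ give $|\Delta_u^{2k}f(x)|\le Au^{2k}$ for every $u$. Conversely, by (4), this inequality implies (5) with the same $A$. The smallest constant that serves for all such seeds and all bandwidths is therefore

$$
\sup_{u\ne0}\frac{|\Delta_u^{2k}f(x)|}{u^{2k}}.
$$

## 5. Summary

For a bounded density, a Lipschitz condition of order $2r$ at a point extends to all steps, with the constant given in (2). Integrating this bound against a weight gives (3). The choices $(r,W)=(k,K)$ and $(r,W)=(1,M_k^2)$ then yield the bias and variance statements of Theorem 6 of MM, under the weaker hypotheses of Theorem 3 and with explicit constants.¹

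## Note

1. MM also discuss nonnegativity of $M_k$. It is not part of their Theorem 6, and for $k\ge2$ it is incompatible with the moment condition of that theorem. Indeed, a difference of order at least four annihilates quadratics, so $\sum_sc_{k,s}s^2=0$. If $\beta_2(K)<\infty$, it follows that $\int t^2M_k(t)\,\mathrm dt=0$. Since $\int M_k(t)\,\mathrm dt=1$, the kernel $M_k$ must be negative on a set of positive measure.
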